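# Particle approximation of principal eigen-functions: an exact condition for uniform error bounds, and the Monte Carlo rate without a spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whiteley and Kantas gave a forward-backward particle method for the principal eigen-function and twisted kernel of a non-negative kernel. They proved $L_r$ error bounds of order $N^{-1/2}$ when the kernel has a density bounded above and away from zero. We show that for $r\ge2$ their eigen-function bound holds if and only if the kernel has finite Rényi diameter of order $r$. We then obtain the same rate pointwise for a much larger class of models. The density may vanish or be unbounded, the underlying chain may be transient, and there need be no spectral gap. The bounds are uniform in the length of the backward pass, and a central limit theorem identifies the exact asymptotic mean square error. At this generality the estimator must be capped and the burn-in restricted, and examples show that neither provision can be dropped.

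*Keywords: interacting particle methods, eigen-functions, backward smoothing, Rényi divergence, diffusion Monte Carlo*

## 1 Introduction

Let $M$ be a Markov kernel and $G$ a bounded positive function on a space $\mathsf X$, and put $Q(x,dy):=G(x)M(x,dy)$. We are concerned with computing the principal solution of
$$Q(h_\star)=\lambda_\star h_\star,\qquad \eta_\star Q=\lambda_\star\eta_\star,\qquad \eta_\star(h_\star)=1, \tag{1}$$
and the twisted kernel $P_\star(x,dy):=Q(x,dy)h_\star(y)/(\lambda_\star h_\star(x))$. This kernel gives efficient importance sampling of tail probabilities (Bucklew et al., 1990) and optimal dynamics in control problems with Kullback-Leibler costs (Todorov, 2008).

Whiteley and Kantas (2012) run $N$ particles forward from a law $\mu$ until time $n$. They then reweight backwards to time $p$, obtaining approximations $h^N_{p,n}$ and $P^N_{(p,n)}$. Their main result, Theorem 4, assumes:

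**(H)** $Q(x,dy)=q(x,y)\nu(dy)$ for a probability $\nu$, with $0<\epsilon^-\le q\le\epsilon^+<\infty$.

It provides, for each $r\geq 1$, constants $C<\infty$ and $\rho<1$ such that
$$\sup_x\big\|h^N_{p,n}(x)-h_\star(x)\big\|_r\le C\big(N^{-1/2}+\rho^{\,p\wedge(n-p)}\big)\quad\text{for all }\mu,\ N\ge1,\ 0\le p<n, \tag{2}$$
together with a similar bound for the twisted kernel. Assumption (H) excludes even Gaussian autoregressions, and the authors single out its relaxation as a difficult problem.

The backward pass is also used in particle smoothing. There too, non-asymptotic stability is obtained under strong mixing conditions (Del Moral et al., 2010; Douc et al., 2011; Dau and Chopin, 2023). Jasra (2015) uses drift conditions instead, but bounds the asymptotic variance, so that $N\to\infty$ before the horizon grows.

More is known about the forward pass on non-compact spaces. Caffarel et al. (2024) proved time-uniform bounds at some polynomial rate, and showed that the particles can diverge when $M$ is unstable. Del Moral and Gerber (2026) allow unstable $M$, at the cost of logarithmic factors in $N$ and in time. Del Moral et al. (2026a) reach the time-uniform rate $N^{-1/2}$ under Lyapunov conditions, local two-sided density bounds and a lower bound on $h_\star$. To look back from time $n$ to time $p$ they use ancestral lines, with a bound of order $\sqrt{(1+n-p)/N}$; see Del Moral et al. (2026b) for time averages. These results do not cover the backward pass.

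Our contributions are the following.

- We determine exactly when (2) holds. For $r\ge2$ and a positive density, it holds if and only if the likelihood ratios $q(x,\cdot)/q(z,\cdot)$ have uniformly bounded $r$-th moments (Theorem 1). Assumption (H) corresponds to $r=\infty$.
- We prove the rate $N^{-1/2}$ at a given point $x$, for both $h_\star$ and $P_\star$, with no dependence on $n-p$ in the sampling error (Theorem 2). The semigroup is only required to converge faster than every polynomial, and the only moment condition on the density is at $x$.
- We prove a central limit theorem in which $N$, $p$ and $n-p$ grow together (Theorem 3), and show that the restrictions in Theorem 2 are needed (Proposition 3).

Under (H), the random backward kernels contract along every path. We replace this by a contraction in mean, which comes from a $2\times2$ determinant and holds wherever the particles happen to be.

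### 1.1 Organization of the paper

Section 2 gives the assumptions, and Section 3 verifies them in applications. The algorithm and the main results are in Section 4. Section 5 contains the counterexamples and Section 6 some open questions. The longer proofs are in the Appendix.

## 2 The eigen-problem

### 2.1 Notation and assumptions

The space $\mathsf X$ carries a countably generated $\sigma$-algebra, and all sets and functions are measurable. Throughout, $G:\mathsf X\to(0,\infty)$ is bounded and $Q(x,dy)=q(x,y)\nu(dy)$, with $\nu$ $\sigma$-finite and $q:\mathsf X^2\to[0,\infty)$. Iterates are denoted by $Q^n$. For a finite measure $\xi$ we write
$$\xi q(y):=\int\xi(dz)q(z,y),\qquad \Phi(\xi):=\frac{\xi Q}{\xi(G)}.$$
The symbol $\|\cdot\|$ is the supremum norm for functions and the total variation norm for measures, and $\|Y\|_r:=\mathbb E[|Y|^r]^{1/r}$.

Our first assumption is a weak multiplicative ergodic theorem.

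**(E)** Equation (1) holds for some $\lambda_\star>0$, some $h_\star:\mathsf X\to(0,\infty)$ and some probability $\eta_\star$. There is a function $V:\mathsf X\to[1,\infty)$ with $Q(V)/V$ bounded, and a power $W:=V^\vartheta$, $\vartheta\in(0,1]$, with $\eta_\star(W)<\infty$, such that
$$\big|\lambda_\star^{-n}Q^n(\varphi)(x)-h_\star(x)\eta_\star(\varphi)\big|\le\varrho_nV(x),\qquad n\ge0,\ |\varphi|\le W. \tag{3}$$
Here $(\varrho_n)$ is positive and non-increasing, and $n^j\varrho_n\to0$ for every $j$. Finally, with $H:=\sup_{n\ge0}\lambda_\star^{-n}Q^n(1)$, the function $H^t/V$ is bounded for every $t\geq1$.

When $\vartheta=1$, (3) is the usual weighted-norm statement (Kontoyiannis and Meyn, 2003). Taking $\vartheta<1$ admits subgeometric rates. The last requirement is automatic if $H$ is bounded.

The second assumption concerns a single point $x$ and an exponent $s>2$.

**(I$_s$)** There are sets $K_1,\dots,K_J$ of positive $\eta_\star$-measure such that, with $0/0:=0$,
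$$\chi:=\sup_{z_1\in K_1,\dots,z_J\in K_J}\int\frac{q(x,y)^s}{\big(\sum_iq(z_i,y)\big)^{s-1}}\,\nu(dy)<\infty .$$

The third assumption is optional. It serves only to allow an unlimited burn-in.

**(S)** For some $a\in(0,1)$ and $a'<\infty$, we have $\Phi(\xi)(W)\le a\,\xi(W)+a'$ for all finitely supported probabilities $\xi$. Moreover, $h_\star$ is bounded away from zero on each sub-level set of $V$.

Under (H), all three hold with $V\equiv1$ and $K_1=\mathsf X$ (Whiteley and Kantas, 2012, Theorem 1).

### 2.2 Deterministic approximations

For $0\le p<n$ let
$$\eta_p:=\Phi^p(\mu),\qquad h_{p,n}:=\frac{Q^{n-p}(1)}{\eta_pQ^{n-p}(1)},\qquad P_{(p+1,n)}(x,A):=\frac{Q(\mathbb I_AQ^{n-p-1}(1))(x)}{Q^{n-p}(1)(x)}.$$

**Proposition 1.** *Assume (E) and $\mu(V)<\infty$. There is $C<\infty$ such that, for all $x$, $A$, $p<n$ and $|\varphi|\le W$,*
$$|\eta_p(\varphi)-\eta_\star(\varphi)|\le C\varrho_p,\qquad |h_{p,n}(x)-h_\star(x)|\le CV(x)(\varrho_p+\varrho_{n-p}),$$
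$$|P_{(p+1,n)}(x,A)-P_\star(x,A)|\le C\varrho_{n-p-1}V(x)/h_\star(x).$$

## 3 Applications

We shall use Jentzsch's theorem in the following form (see Schaefer, 1974, Theorem V.6.6).

*Let $Q$ be a Hilbert-Schmidt operator on $L^2(\pi)$, with $\pi$ $\sigma$-finite, whose kernel is a.e. positive. Then $Q$ and its adjoint have a.e. positive eigen-functions $h_\star,\psi_\star$ for a simple, strictly dominant eigen-value $\lambda_\star>0$. Consequently, if $\pi(h_\star\psi_\star)=1$, then for some $\rho<1$,*
$$\|\lambda_\star^{-n}Q^n\varphi-h_\star\,\pi(\psi_\star\varphi)\|_{L^2(\pi)}\le C\rho^n\|\varphi\|_{L^2(\pi)}. \tag{4}$$

When $\psi_\star$ is integrable we scale it so that $\eta_\star:=\psi_\star\pi$ is a probability. We always take the everywhere positive version $Q(h_\star)/\lambda_\star$ of $h_\star$.

### 3.1 Optimal control with a confining cost

Let $\mathsf X=\mathbb R^d$, let $M$ have a bounded positive Lebesgue density, and let $G$ be square integrable. Then $Q$ is Hilbert-Schmidt on $L^2(dx)$. It maps bounded functions continuously into $L^2$, and $L^2$ continuously into bounded functions. Also $\lambda_\star\int\psi_\star=\int\psi_\star G<\infty$. Hence (4) gives (E) with $V\equiv1$ and a geometric rate.

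If $M(x,\cdot)=\mathcal N(a(x),I)$ for any measurable map $a$, then
$$\int\frac{q(x,y)^s}{q(z,y)^{s-1}}\,dy=\frac{G(x)^s}{G(z)^{s-1}}\,e^{s(s-1)|a(x)-a(z)|^2/2}. \tag{5}$$
Thus (I$_s$) holds for all $x$ and $s$. This covers the quadratic-cost problem in Example 1 of Whiteley and Kantas (2012) without truncation, and it allows explosive dynamics.

### 3.2 Tail probabilities of an autoregression

Let $M(x,\cdot)=\mathcal N(ax,1)$ with $|a|<1$, and let $\inf G>0$. Put $v:=1/(1-a^2)$, $\pi:=\mathcal N(0,v)$ and $V(x):=e^{x^2/(8v)}$. Then $V\in L^2(\pi)$, and $M(V)/V$ vanishes at infinity. A Gaussian integration gives
$$\int\Big(\frac{dM^l(x,\cdot)}{d\pi}\Big)^2d\pi=(1-a^{4l})^{-1/2}\exp\Big(\frac{a^{2l}x^2}{v(1+a^{2l})}\Big).$$
So $Q$ is Hilbert-Schmidt on $L^2(\pi)$, and $|Q^l\varphi(x)|\le C_l\,e^{a^{2l}x^2/(2v)}\|\varphi\|_{L^2(\pi)}$. Combining this with (4), for arbitrarily large $l$, gives (E) with $\vartheta=1$.

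Assumption (I$_s$) follows from (5). Assumption (S) holds because $\Phi(\xi)(V)\le(\|G\|/\inf G)\,\xi M(V)$ and $Q(h_\star)$ is locally bounded away from zero.

### 3.3 A model without a spectral gap

On $\{0,1,\dots\}$ let $P(x,x-1)=1$ for $x\ge1$, and let $P(0,y)\propto e^{-\sqrt y}$. The return time to $0$ has no exponential moment, so $P$ is not geometrically ergodic. The return time does have all polynomial moments. Therefore, with $\pi$ the invariant law, $\|P^n(0,\cdot)-\pi\|$ decays faster than every power (Pitman, 1974).

Take $V(x)=\exp(x^{1/4})$ and $\vartheta=1/2$. Since $P^n(0,\cdot)\le\pi/\pi(0)$ and $\pi(V)<\infty$, the Cauchy-Schwarz inequality gives (3) for $P$ at $x=0$. For $x\le n/2$, use $P^n(x,\cdot)=P^{n-x}(0,\cdot)$. For $x>n/2$, the left side of (3) is at most $CV(x)^{1/2}\le CV(x)V(n/2)^{-1/2}$.

Hence (E) holds for $Q(x,y)=u(x)P(x,y)/u(y)$ whenever $u$ is bounded above and away from zero. Assumption (I$_s$) holds with $K_1=\{x\}$.

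## 4 Particle approximations for principal eigen-functions and twisted kernels

### 4.1 The particle algorithm

The algorithm is that of Whiteley and Kantas (2012). Write $\eta^N_k:=N^{-1}\sum_i\delta_{\zeta^i_k}$, and let $(\mathcal F_k)$ be the natural filtration of the particles.

*Forward pass.* Draw $\zeta_0^1,\dots,\zeta_0^N$ independently from $\mu$. Given $\mathcal F_{k-1}$, draw $\zeta_k^1,\dots,\zeta_k^N$ independently from $\Phi(\eta^N_{k-1})$.

*Backward pass.* Put $h^N_{n,n}:=1$. For $p=n-1,n-2,\dots$, put
$$\Theta^N_{p,n}(x,\varphi):=\sum_{j=1}^N\frac{q(x,\zeta^j_{p+1})}{\sum_iq(\zeta^i_p,\zeta^j_{p+1})}\,(\varphi\, h^N_{p+1,n})(\zeta^j_{p+1}),$$
$$h^N_{p,n}(x):=\Theta^N_{p,n}(x,1),\qquad P^N_{(p+1,n)}(x,A):=\frac{\Theta^N_{p,n}(x,\mathbb I_A)}{\Theta^N_{p,n}(x,1)}.$$

The sums over $i$ are a.s. positive. If $h^N_{p,n}(x)=0$, we let $P^N_{(p+1,n)}(x,\cdot):=\eta^N_{p+1}$.

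### 4.2 Properties of the particle approximations

#### A forward representation

For a finitely supported measure $\xi$, let $R_\xi f(y):=\xi[fq(\cdot,y)]/\xi q(y)$, with $0/0:=0$. Where $\xi q(y)>0$, this is a convex combination of the values of $f$ on the atoms of $\xi$. We have
$$\xi Q(\psi\,R_\xi f)=\xi(f\,Q\psi),\qquad |R_\xi f|^t\le R_\xi(|f|^t)\quad(t\ge1). \tag{6}$$
The next identity is the forward recursion of Del Moral et al. (2010).

**Lemma 1.** *Let $f_1:=\varphi\,q(x,\cdot)/\eta^N_pq$, set to zero where the denominator vanishes, and let $f_{k+1}:=R_{\eta^N_{p+k}}f_k$. Then $\Theta^N_{p,n}(x,\varphi)=\eta^N_n(f_{n-p})$.*

*Proof.* Exchanging the two sums in the backward pass shows that $\eta^N_{p+k}(f_kh^N_{p+k,n})$ does not depend on $k$. Compare $k=1$ with $k=n-p$. ∎

#### Stability in mean

To measure how far $f$ is from being constant, we use the measure on $\mathsf X^2$
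$$\omega(f,\xi)(dy,dy'):=[f(y)-f(y')]^+\,\xi(dy)\xi(dy').$$
Define also the deterministic kernel
$$D(z,z';dy,dy'):=\big[q(z,y)q(z',y')-q(z,y')q(z',y)\big]^+\nu(dy)\nu(dy').$$

**Lemma 2.** *(a) For finitely supported $\xi$, we have $\omega(R_\xi f,\xi Q)\le\omega(f,\xi)D$.*

*(b) If $\xi^N$ is the empirical measure of $N$ independent draws from a probability $\xi$, then $\mathbb E\,\omega(f,\xi^N)=(1-1/N)\,\omega(f,\xi)$.*

*Proof.* We have
$$\begin{aligned}\xi q(y)\,\xi q(y')\,[R_\xi f(y)-R_\xi f(y')]&=\iint[f(z)-f(z')]\,q(z,y)q(z',y')\,\xi(dz)\xi(dz')\\&=\int\omega(f,\xi)(dz,dz')\,[q(z,y)q(z',y')-q(z',y)q(z,y')].\end{aligned}$$
Taking positive parts gives (a). Part (b) holds because $[f(y)-f(y')]^+$ vanishes on the diagonal. ∎

So sampling does not increase $\omega$ on average, whatever the size of the density. It remains to show that $D$ contracts.

**Proposition 2.** *Assume (E). For every $j\ge0$ there is a function $F\ge1$, with $F^t/V$ bounded for all $t\geq1$, such that*
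$$\lambda_\star^{-2n}D^n(H\otimes H)\le(1+n)^{-j}\,F\otimes F,\qquad n\ge0 .$$

**Remark 1.** Proving forgetting by antisymmetrizing two copies of a kernel is an idea of Kleptsyna and Veretennikov (2008). Whiteley and Kantas (2012) use it path-wise, together with a minorization. The determinant is that of Karlin and McGregor (1959). Sums over distinct pairs of backward paths appear, for variance estimation, in Janati El Idrissi et al. (2022).

### 4.3 $L_r$ error estimates

**Theorem 1.** *Let $q>0$ everywhere and let $r\ge2$. The following are equivalent.*

*(i) The kernel has finite Rényi diameter of order $r$, that is,*
$$\kappa:=\sup_{x,z}\Big[\int\Big(\frac{q(x,y)}{q(z,y)}\Big)^rM(z,dy)\Big]^{1/r}<\infty .$$

*(ii) $Q$ has a bounded positive eigen-function $h_\star$ for which (2) holds with some $C<\infty$ and $\rho<1$.*

*In that case we also have, for all $\mu$, $N\ge1$ and $1\le p\le n$,*
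$$\sup_{x,A}\big\|P^N_{(p,n)}(x,A)-P_\star(x,A)\big\|_r\le C\big(N^{-1/2}+\rho^{\,n-p}\big).$$

Under (H) we have $\kappa\le\epsilon^+/\epsilon^-$. Theorem 1 therefore contains the theorem of Whiteley and Kantas, up to the values of the constants, and it removes the burn-in term from their bound for $P_\star$. By (5), condition (i) also holds when $M(x,\cdot)=\mathcal N(a(x),I)$ with $a$ bounded and $\inf G>0$. For that model (H) fails unless $a$ is constant.

Beyond condition (i), some uniformity has to be given up. Fix $b\ge1$, as large as desired. Call the burn-in $p$ *admissible* if at least one of the following holds:

- (a) $p\le N^b$;
- (b) $V$ is bounded and $p\le e^{\beta N}$, where $\beta>0$ depends on the model and $\mu$ and is fixed in Appendix A.2;
- (c) (S) holds, and $p$ is arbitrary.

Put $\hat h^N_{p,n}:=h^N_{p,n}\wedge N$. Since $\sum_ih^N_{p,n}(\zeta_p^i)=N$, this cap changes none of the values used inside the recursion.

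**Theorem 2.** *Assume (E) and $\mu(V)<\infty$. Let (I$_s$) hold at $x$, and let $2\le r<s$. There are finite $C,N_0,p_0$ such that, for all $N\ge N_0$, all admissible $p\ge p_0$ and all $n>p$,*
$$\big\|\hat h^N_{p,n}(x)-h_{p,n}(x)\big\|_r+\sup_A\big\|P^N_{(p+1,n)}(x,A)-P_{(p+1,n)}(x,A)\big\|_r\le\frac C{\sqrt N}. \tag{7}$$
*Consequently,*
$$\big\|\hat h^N_{p,n}(x)-h_\star(x)\big\|_r\le C\big(N^{-1/2}+\varrho_p+\varrho_{n-p}\big),$$
$$\sup_A\big\|P^N_{(p+1,n)}(x,A)-P_\star(x,A)\big\|_r\le C\big(N^{-1/2}+\varrho_{n-p-1}\big).$$
*The constants depend on $x$ only through upper bounds for $V(x)$, $1/h_\star(x)$, $J$, $\chi$ and $1/\min_i\eta_\star(K_i)$.*

**Remark 2.** The horizon $n$ is unrestricted in all three cases. The bounds remain valid when the whole population has escaped to infinity before the backward pass begins, as happens in Proposition 3(ii).

### 4.4 The exact asymptotic error

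**Theorem 3.** *Assume (E) and $\mu(V)<\infty$, and let (I$_s$) hold at $x$ for some $s>2$. Let $p<n$ depend on $N$, with $p$ admissible and $\sqrt N(\varrho_p+\varrho_{n-p})\to0$. Then*
$$\sqrt N\big(\hat h^N_{p,n}(x)-h_\star(x)\big)\Rightarrow\mathcal N(0,\sigma^2(x)),\qquad N\,\big\|\hat h^N_{p,n}(x)-h_\star(x)\big\|_2^2\to\sigma^2(x),$$
*where, with $w_k:=\lambda_\star^{-k}\,dQ^k(x,\cdot)/d\eta_\star$,*
$$\sigma^2(x)=\sum_{k\ge1}\eta_\star\big[(w_k-h_\star(x))^2h_\star^2\big]+h_\star(x)^2\sum_{k\ge0}\eta_\star\big[(h_\star-\lambda_\star^{-k}Q^k(1))^2\big]<\infty .$$

The variance is positive unless $h_\star=1$ $\eta_\star$-a.e. and $M(x,\cdot)=\eta_\star$. Outside that case the rate $N^{-1/2}$ is exact.

## 5 Examples of sharpness

**Proposition 3.** *(i) Let $G\equiv1$ and $M(x,\cdot)=\mathcal N(ax,1)$ with $2^{-1/2}<a<1$, and let $\mu$ be the invariant law. Then $\|h^N_{p,n}(0)\|_2=\infty$ for all $N\ge1$ and $1\le p<n$.*

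*(ii) Let $G(x)=e^{-x^2}$ and $M(x,\cdot)=\mathcal N(2x,1)$. There is $\beta'<\infty$ such that, if $n>p\ge e^{\beta'N}$, then $P^N_{(p+1,n)}(x,[-1,1])=0$ with probability tending to one as $N\to\infty$.*

The first model satisfies (E), (I$_s$) and (S) by Section 3.2, so the cap cannot be omitted. The second satisfies (I$_s$), and (E) with $V\equiv1$, by Section 3.1. Since $P_\star(x,[-1,1])>0$, the range (b) is optimal up to the value of $\beta$. The escape mechanism in (ii) is the one described by Caffarel et al. (2024).

*Proof.* (i) Since $G\equiv1$, backward induction gives $\mathbb E[h^N_{k,n}(z)\mid\mathcal F_k]=1$ for all $z$. Hence $\mathbb E[h^N_{p,n}(0)\mid\mathcal F_{p+1}]=h^N_{p,p+1}(0)$. Applying Jensen's inequality and keeping one term of the sum gives
$$\|h^N_{p,n}(0)\|_2^2\ge N^{-2}\,\mathbb E\int\frac{q(0,y)^2}{\eta^N_pq(y)}\,dy .$$
Let $\phi$ be the standard normal density. If all $\zeta_p^i\ge t>0$, the integral is at least
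$$\int_{-\infty}^0\frac{\phi(y)^2}{\phi(y-at)}\,dy\ge\tfrac12e^{a^2t^2}.$$
This event has probability at least $(2N)^{-N}\mu([t/a,\infty))$, because $\zeta^1_{p-1}$ has law $\mu$ and may be the parent of every particle. Now let $t\to\infty$ and use $a^2>(1-a^2)/(2a^2)$.

(ii) Let $d_k:=\min_i|\zeta^i_k|$ and let $Y$ be standard normal. From any configuration, $d_{k+1}\ge1$ with probability at least $\mathbb P(Y\ge1)^N$. If $d_k\ge t$, then $d_{k+1}\ge3t/2$ with probability at least $\mathbb P(|Y|\le t/2)^N$.

Put $\alpha_j:=\mathbb P(|Y|\le(3/2)^j/2)$, so that $\prod_{j\geq0}\alpha_j>0$. Each block of $N$ steps then ends with $d\ge(3/2)^{N-1}$ with conditional probability at least $e^{-CN}$. With probability tending to one, this happens before time $e^{2CN}$. Afterwards $d_k>1$ for ever, with probability at least $\prod_{j\ge N-1}\alpha_j^N\to1$. Finally, $P^N_{(p+1,n)}(x,\cdot)$ is carried by the particles at time $p+1$. ∎

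## 6 Discussion

The lower bound in (H) is not what stabilizes the backward pass. Ergodicity and the existence of a density already give forgetting in mean, and moments of the density are needed only to control sampling errors.

Several questions remain. Our constants are not explicit. Theorem 2 asks for $s>r$, whereas Theorem 1 reaches the endpoint. We have not determined the slowest polynomial rate in (3) that preserves the rate $N^{-1/2}$. Lemma 2 makes no use of time-homogeneity, so it may also be useful for hidden Markov models.

## A Appendix

Dividing $Q$ by $\lambda_\star$ does not change the algorithm. Under (E) we therefore take $\lambda_\star=1$ and write $h,\eta$ for $h_\star,\eta_\star$. Then $1$, $G$ and $h$ are all bounded by $H$.

### A.1 Proofs of Propositions 1 and 2

Call a function $F\ge1$ *tame* if $F^t/V$ is bounded for every $t\geq1$. The function $H$ is tame, and so are sums, products and positive powers of tame functions.

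**Lemma 3.** *For each tame $F$ and each $j\ge0$ there is a tame $F'$ such that, for all $n\ge0$ and $|\varphi|\le F$,*
$$Q^nF\le F',\qquad |Q^n\varphi-h\,\eta(\varphi)|\le(1+n)^{-j}F'.$$

*Proof.* By (3), $Q^nW\le CV$ for all $n$. For $\varepsilon\in(0,1)$, Hölder's inequality gives
$$Q^nF\le(Q^n1)^{1-\varepsilon}\big(Q^n(F^{1/\varepsilon})\big)^\varepsilon\le C_\varepsilon HV^\varepsilon .$$
So $F_1:=\sup_nQ^nF+h\,\eta(F)$ is tame. Next,
$$|Q^n\varphi-h\,\eta(\varphi)|\le\min(F_1,C\varrho_nV)\le F_1\,(C\varrho_nV)^\varepsilon$$
for every $\varepsilon\in(0,1)$. Hence $\sup_n(1+n)^j\min(F_1,C\varrho_nV)$ is bounded by a tame function. ∎

For a probability $\xi$ with $\xi(V)<\infty$, put $z_k:=\xi Q^k1$. By Cauchy-Schwarz, $\xi(h)^2=(\xi Q^kh)^2\le z_k\,\xi Q^k(h^2)$. Together with (3), applied to $\varphi-\eta(\varphi)$, this gives, for a fixed tame $F$,
$$\frac{\xi(h)^2}{\xi(F)}\le z_k\le\xi(H),\qquad\sup_{|\varphi|\le W}|\Phi^k(\xi)(\varphi)-\eta(\varphi)|\le\frac{C\varrho_k\,\xi(V)}{z_k}. \tag{8}$$
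We also use the following elementary fact. If $u'=\tau v'$ with $\tau\in[0,1]$, and $v>0$, then
$$|\tau-u/v|\le(|u'-u|+|v'-v|)/v. \tag{9}$$

*Proof of Proposition 1.* Take $\xi=\mu$ and $m=n-p$. The first bound is (8). For the second, write $h_{p,n}=(z_p/z_n)Q^m1$, and use (3), (8) and $|z_p-z_n|\le2\varrho_p\mu(V)$. For the third, use (9) with $v=h(x)$ and the bound $Q(|Q^{m-1}1-h|)\le C\varrho_{m-1}V$. ∎

*Proof of Proposition 2.* Note that $D\le Q^{\otimes2}$. Put $\theta:=\eta^{\otimes2}D(h\otimes h)$. Then
$$1-\theta=\int\min\{q(z,y)q(z',y'),\,q(z,y')q(z',y)\}\,h(y)h(y')\,\eta(dz)\eta(dz')\nu(dy)\nu(dy').$$
Let $e:=\mathbb I[q>0]$, and let $\nu'$ be a probability equivalent to $\nu$. Two applications of Cauchy-Schwarz give
$$\int e(z,y)e(z',y)e(z,y')e(z',y')\,d\eta^{\otimes2}d\nu'^{\otimes2}\ge\Big(\int e\,d\eta\,d\nu'\Big)^4>0 .$$
Hence $\theta<1$.

Put $\varepsilon_l:=(1+l)^{-2j}$. Applying Lemma 3 in each variable gives a tame $F$ such that
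$$(Q^{\otimes2})^{l'}\Psi\le\eta^{\otimes2}(\Psi)\,h\otimes h+\varepsilon_l\,F\otimes F\qquad\text{for }0\le\Psi\le H\otimes H,\ l'\ge l. \tag{10}$$
Let $T:=(Q^{\otimes2})^lD$. Taking $\Psi=D(h\otimes h)$ in (10) gives
$$T(h\otimes h)\le\theta\,h\otimes h+\varepsilon_lF\otimes F.$$
By Lemma 3 there is a tame $F'\ge H$ with $T^i(F\otimes F)\le F'\otimes F'$ for all $i$ and $l$. Iterating the last display therefore gives
$$T^l(h\otimes h)\le\big(\theta^l+\varepsilon_l/(1-\theta)\big)F'\otimes F'.$$
For $n\ge1$ take $l=\lfloor\sqrt n\rfloor-1$ and $l'=n-l(l+1)\ge l$. By (10),
$$D^n(H\otimes H)\le T^l(Q^{\otimes2})^{l'}(H\otimes H)\le C(\theta^l+\varepsilon_l)F'\otimes F'\le C(1+n)^{-j}F'\otimes F'.$$
The case $n=0$ is trivial. ∎

### A.2 Auxiliary results for the forward pass

Put $L:=\lceil N^{1/4}\rceil$, and fix constants $\underline h>0$ and $B'\geq1$. Consider probabilities $\xi$ with
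$$\xi(h)\ge\underline h,\qquad\xi(V)\le N^{B'}. \tag{11}$$
We start the system *from $\xi$*. This means either that the initial particles are independent with law $\xi$, or that they are fixed and $\eta^N_0=\xi$.

We use two conventions.

- A quantity is *negligible* if it is $O(N^{-j})$ for every $j$, uniformly in $\xi$ and in the time indices.
- The symbol $\Gamma$ stands for $\xi(F)$, where $F$ is tame. The function $F$ may change from line to line, but does not depend on $\xi$, $N$ or time.

By Jensen's inequality, products and powers of such quantities are again bounded by a $\Gamma$, and $\Gamma=O(N^\varepsilon)$ for every $\varepsilon>0$. By (8), $1/\Gamma\le z_k\le\Gamma$.

Define
$$Z_k:=\prod_{l<k}\eta^N_l(G),\qquad\gamma_k:=Z_k\eta^N_k,\qquad\bar\gamma_0:=\xi,\qquad\bar\gamma_k:=\gamma_{k-1}Q=Z_k\Phi(\eta^N_{k-1}).$$
Then $\mathbb E[\gamma_k\mid\mathcal F_{k-1}]=\bar\gamma_k$, with $\mathcal F_{-1}$ trivial, and so $\mathbb E\bar\gamma_k=\xi Q^k$. We shall use the standard decomposition (Del Moral, 2004)
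$$\gamma_k(\varphi)-\xi Q^k\varphi=\sum_{l=0}^k(\gamma_l-\bar\gamma_l)(Q^{k-l}\varphi). \tag{12}$$
For $t\ge2$ and an $\mathcal F_{k-1}$-measurable function $\psi$, the Marcinkiewicz-Zygmund inequality gives
$$\mathbb E\big[|(\gamma_k-\bar\gamma_k)(\psi)|^t\mid\mathcal F_{k-1}\big]\le C_tN^{-t/2}Z_k^{t-1}\bar\gamma_k(|\psi|^t). \tag{13}$$
Finally, let $\Omega_k:=\{z_l/2\le Z_l\le2z_l\text{ for all }l\le k\}$. This event belongs to $\mathcal F_{k-1}$.

**Lemma 4.** *Assume (E) and (11). Let $F_0$ be tame, $t\ge2$ and $k\le L$.*

*(a) $\mathbb P(\Omega_L^c)$ is negligible. So is the probability that $\gamma_l(Q^{m-l}1)<z_m/2$ for some $l\le L\wedge m$, uniformly in $m$.*

*(b) For $|\varphi|\le F_0$ put $\bar\varphi:=\varphi-\Phi^k(\xi)(\varphi)$. Then $\eta^N_k(\bar\varphi)=\sum_{i=0}^kT_i$, where*
$$T_i:=Z_k^{-1}(\gamma_{k-i}-\bar\gamma_{k-i})(Q^i\bar\varphi),\qquad\|\mathbb I_{\Omega_k}T_i\|_t\le\Gamma(1+i)^{-2}N^{-1/2}.$$

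*(c) $\mathbb E[\eta^N_k(W);\Omega_k]\le2\Phi^k(\xi)(W)$.*

*Proof.* Let $\psi$ be deterministic and bounded in modulus by a fixed tame function. By (13) and Lemma 3,
$$\|\mathbb I_{\Omega_l}(\gamma_l-\bar\gamma_l)(\psi)\|_t\le\Gamma N^{-1/2}\big(\xi Q^l|\psi|^t\big)^{1/t}\le\Gamma N^{-1/2}. \tag{14}$$
Then (12) gives, for $|\varphi|\le H$ and every $t\geq2$,
$$\|\mathbb I_{\Omega_k}(\gamma_k(\varphi)-\xi Q^k\varphi)\|_t\le\Gamma LN^{-1/2}=O(N^{-1/5}).$$
Since $Z_{k+1}=\gamma_k(G)$ and $1/z_{k+1}\le\Gamma$, Markov's inequality shows that $\mathbb P(\Omega_k\setminus\Omega_{k+1})$ is negligible. Summing over $k$ proves the first part of (a). The choice $\varphi=Q^{m-k}1$ proves the second.

The identity in (b) is (12). For the bound, put $\varphi^\circ:=\varphi-\eta(\varphi)$, so that $\bar\varphi=\varphi^\circ-\Phi^k(\xi)(\varphi^\circ)$. Lemma 3 gives a tame $F$ with
$$|Q^i\bar\varphi|\le(1+i)^{-2}F+\Gamma(1+k)^{-2}H.$$
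Now use $i\le k$ and (14).

Part (c) follows from $\eta^N_k\le2\gamma_k/z_k$ on $\Omega_k$. ∎

We now return to the system started from $\mu$. Fix $t\ge2$, and put $B:=2\max(t,b)$ and $\underline h:=\mu(h)/(2\mu(H))\le1/2$. If (S) holds, choose $w$ so large that $\bar a:=a+a'/((1-a)w)<1$, and decrease $\underline h$ so that $h\ge2\underline h$ on $\{W\le2w\}$.

Call an $N$-point empirical measure $\xi$ *regular* if $\xi(h)\ge\underline h$ and $\xi(W)\le N^B$. Let $\mathcal R_p$ be the event that $\eta^N_p$ is regular.

**Proposition 4.** *Assume (E) and $\mu(V)<\infty$, and let $F_0$ be tame. For large $N$, admissible $p$ and $|\varphi|\le F_0$,*
$$\mathbb P(\mathcal R_p^c)\le CN^{-B/2},\qquad\|\mathbb I_{\mathcal R_p}\eta^N_p(F_0)\|_t\le C,\qquad\|\mathbb I_{\mathcal R_p}(\eta^N_p-\eta_p)(\varphi)\|_t\le CN^{-1/2}.$$
*Doubling the admissible range of $p$ only changes $C$.*

In case (c), the last bound is close to the main result of Del Moral et al. (2026a), who also argue by localization.

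*Proof.* *One window.* Every atom of a regular $\xi$ has $W\le N^{B+1}$. So (11) holds with $B'=(B+1)/\vartheta$. By (8), $\Phi^L(\xi)(\varphi)-\eta(\varphi)$ is negligible, uniformly over $|\varphi|\le W$. In particular, $\Phi^L(\xi)(h)\ge3/4$ and $\Phi^L(\xi)(W)\le C$ for large $N$. Lemma 4, with arbitrarily large exponents, and Markov's inequality give
$$\mathbb P(\mathcal R_k\cap\mathcal R^c_{k+L})\le CN^{-B},\qquad k\ge0. \tag{15}$$
Moreover, $\eta_p(h)=\mu(h)/\mu Q^p1\ge2\underline h$ and $\eta_p(W)\le C$. The same argument with $\xi=\mu$ therefore gives $\mathbb P(\mathcal R_p^c)\le CN^{-B}$ for $p\le L$.

*First bound, case (a).* Chaining (15) gives $\mathbb P(\mathcal R^c_p)\le C(1+p)N^{-B}$, which suffices.

*First bound, case (b).* For large $N$, regularity just means $\xi(h)\ge\underline h$. Fix $l\geq1$ with $\varrho_l\|V\|\le\underline h/4$. For $k\le l$ and $\varphi\in\{1,h\}$, each term in (12) is a conditionally centred average of $N$ conditionally independent, uniformly bounded variables. By Hoeffding's inequality there is $\beta>0$ such that, from a regular $\xi$, with probability at least $1-Ce^{-2\beta N}$,
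$$\eta^N_l(h)=\frac{\gamma_l(h)}{\gamma_l(1)}\ge\frac{\xi(h)-\underline h/4}{\xi(h)+\underline h/2}\ge\frac12 .$$
After decreasing $\beta$, Hoeffding's inequality also covers the first $l$ steps from $\mu$, because $\eta_k(h)\ge2\underline h$. Thus $\mathbb P(\mathcal R^c_p)\le C(1+p)e^{-2\beta N}$.

*First bound, case (c).* By case (a) we may suppose $p\ge L^2$. Put $Y_k:=\eta^N_k(W)$. By (S), $\sup_k\mathbb EY_k\le C$, and $\mathbb E[Y_{k+L}\mid\mathcal F_k]\le\bar aY_k$ on $\{Y_k>w\}$. Hence
$$\mathbb P(Y_{p-iL}>w\text{ for all }1\le i\le L)\le C\bar a^{L-1}.$$
For large $N$, $Y_k\le w$ implies $\mathcal R_k$. So (15) gives $\mathbb P(\mathcal R^c_p)\le C\bar a^{L-1}+CLN^{-B}$.

*Second bound.* Apply Lemma 4 to the window of length $k=p\wedge L$ that ends at $p$. If $p\le L$, take $\xi=\mu$. Otherwise condition on $\mathcal F_{p-L}$ and take $\xi=\eta^N_{p-L}$. Let $\mathcal G$ be the event that $\Omega_k$ holds in this window and, if $p>L$, that $\mathcal R_{p-L}$ holds.

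Then $\mathbb P(\mathcal G^c)\le CN^{-B/2}$ and $\mathbb E[\eta^N_p(W);\mathcal G]\le C$. On $\mathcal R_p$ we have $\eta^N_p(W)^{1/2}\le N^{B/2}$. Hence $\mathbb E[\eta^N_p(W)^{1/2};\mathcal R_p]\le C$. This proves the second bound, because $\eta^N_p(F_0)^t\le C\eta^N_p(W)^{1/2}$.

*Third bound.* On $\mathcal G$, use Lemma 4(b). If $p>L$, the factor $\Gamma$ is controlled by the second bound at time $p-L$, and both $\Phi^L(\xi)(\varphi)$ and $\eta_p(\varphi)$ differ negligibly from $\eta(\varphi)$. On $\mathcal R_p\setminus\mathcal G$ the error is at most $CN^{1/2}$. This contributes at most $CN^{1/2-B/(2t)}\le CN^{-1/2}$ to the norm. ∎

### A.3 The backward pass and proof of Theorem 2

Start the system from a fixed configuration with empirical measure $\xi$. Given $m\ge1$ and a function $f_1$, put $f_{k+1}:=R_{\eta^N_k}f_k$ and $g_k:=Q^{m-k}1$. Define
$$c_0:=\frac{\xi Q(f_1g_1)}{z_m},\qquad c_k:=\frac{\gamma_k(f_kg_k)}{\gamma_k(g_k)}\quad(1\le k\le m).$$
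Then $c_m=\eta^N_m(f_m)$. By (6), $c_{k-1}=\bar\gamma_k(f_kg_k)/\bar\gamma_k(g_k)$. Writing $e_k:=f_k-c_{k-1}$, we obtain
$$c_k-c_{k-1}=\frac{(\gamma_k-\bar\gamma_k)(e_kg_k)}{\gamma_k(g_k)}. \tag{16}$$
This is the telescoping used by Del Moral et al. (2010) and Whiteley and Kantas (2012). We estimate its terms by means of Lemma 2.

**Proposition 5.** *Assume (E) and $2\le r<s$. Let $\xi$ be regular, and let $f_1\ge0$ satisfy $\xi Q(f_1^s)\le1$. Put $\ell:=m\wedge L$. There is an event $\Omega'$, with $\mathbb P(\Omega'^c)$ negligible uniformly in $f_1$ and $m$, such that $|c_m-c_\ell|\le1/N$ on $\Omega'$ and*
$$\|\mathbb I_{\Omega'}(c_k-c_{k-1})\|_r\le\Gamma k^{-2}N^{-1/2},\qquad1\le k\le\ell .$$

*Proof.* Fix $s'\in(r,s)$. By (6) and Hölder's inequality,
$$\mathbb E\,\bar\gamma_k(f_k^{s'})\le\xi Q(f_1^{s'}Q^{k-1}1)\le\xi Q(f_1^{s'}H)\le\Gamma . \tag{17}$$
Apply the two parts of Lemma 2 alternately. This shows that $\mathbb E\,\omega(f_k,\gamma_k)\le\mathbb E\,\omega(f_k,\bar\gamma_k)\le\omega(f_1,\xi Q)D^{k-1}$. By Proposition 2, for every $j$,
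$$\mathbb E\,\omega(f_k,\bar\gamma_k)(H\otimes H)\le k^{-j}\,\xi Q(f_1F)\,\xi Q(F)\le\Gamma k^{-j}. \tag{18}$$

We interpolate between (17) and (18). Let
$$I_k(t,u):=\mathbb E\Big[\mathbb I_{\Omega_k}\iint|f_k(y)-f_k(y')|^t\,H(y)^uH(y')^u\,\bar\gamma_k(dy)\bar\gamma_k(dy')\Big].$$
On $\Omega_k$ we have $\bar\gamma_k(1)=Z_k\le\Gamma$. Hence
$$I_k(1,1)\le\Gamma k^{-j},\qquad I_k(s',0)\le\Gamma,\qquad I_k(0,u)\le\Gamma\,\mathbb E\bar\gamma_k(H^{2u})\le\Gamma .$$
Choose $\alpha\in(0,1)$ so small that $\alpha':=1-\alpha-(r-\alpha)/s'>0$, and take $j=2r/\alpha$. Hölder's inequality gives
$$I_k(r,r)\le I_k(1,1)^\alpha\,I_k(s',0)^{(r-\alpha)/s'}\,I_k\big(0,(r-\alpha)/\alpha'\big)^{\alpha'}\le\Gamma k^{-2r}.$$

The number $c_{k-1}$ is the mean of $f_k$ under the probability proportional to $g_k\bar\gamma_k$, and $g_k\le H$. Consider the event $\Omega'_k:=\Omega_k\cap\{\bar\gamma_k(g_k)\ge z_m/2\}$, which belongs to $\mathcal F_{k-1}$. By Jensen's inequality,
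$$\mathbb E\big[\mathbb I_{\Omega'_k}\bar\gamma_k(|e_kg_k|^r)\big]\le(2/z_m)\,I_k(r,r)\le\Gamma k^{-2r}. \tag{19}$$
Define
$$\Omega':=\Omega_L\cap\{\gamma_k(g_k)\ge z_m/2\text{ for all }k\le\ell\}\cap\{|c_m-c_\ell|\le1/N\}.$$
Since $\bar\gamma_k(g_k)=\gamma_{k-1}(g_{k-1})$, we have $\Omega'\subset\Omega'_k$ for $k\le\ell$. The bound on the increments now follows from (16), (13) and (19).

By Lemma 4(a), it remains to control $|c_m-c_L|$ when $m>L$. Whatever the particles do after time $L$, both $c_m$ and $c_L$ are convex combinations of the numbers $f_L(\zeta_L^i)$. Therefore
$$|c_m-c_L|\le\max_{i,i'}\,[f_L(\zeta^i_L)-f_L(\zeta^{i'}_L)]\le N^2Z_L^{-2}\,\omega(f_L,\gamma_L)(1).$$
By (18), the expectation of the right side on $\Omega_L$ is at most $\Gamma N^2L^{-j}$ for every $j$, which is negligible. Markov's inequality finishes the proof. ∎

*Proof of Theorem 2.* Use Proposition 4 with $t=3r$. Put $\delta:=\min_i\eta(K_i)/4$, and choose $p_0$ so that $\eta_p(K_i)\ge2\delta$ for all $i$ and all $p\ge p_0$. The event
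$$\mathcal E:=\mathcal R_p\cap\{\eta^N_p(K_i)\ge\delta\text{ for all }i\}$$
then satisfies $\mathbb P(\mathcal E^c)\le CN^{-3r/2}$.

On $\mathcal E$, the measure $\xi:=\eta^N_p$ dominates $(\delta/J)\sum_i\xi(\cdot\mid K_i)$. By convexity of $u\mapsto u^{1-s}$,
$$\int\frac{q(x,y)^s}{\xi q(y)^{s-1}}\,\nu(dy)\le(J/\delta)^{s-1}\chi . \tag{20}$$
In particular $Q(x,\cdot)\ll\xi Q$.

Fix $0\le\varphi\le1$ and $m=n-p$, and take $f_1$ as in Lemma 1. Then
$$c_m=\Theta^N_{p,n}(x,\varphi),\qquad c_0=\frac{Q(\varphi g_1)(x)}{\eta^N_p(g_0)}.$$
By (20), Proposition 5 applies, conditionally on $\mathcal F_p$, to a constant multiple of $f_1$. The second bound of Proposition 4 controls the moments of $\Gamma$. We obtain an event $\mathcal E'\subset\mathcal E$ with
$$\mathbb P(\mathcal E'^c)\le CN^{-3r/2},\qquad\|\mathbb I_{\mathcal E'}(c_m-c_0)\|_r\le CN^{-1/2}.$$

Let $\Theta(\varphi):=Q(\varphi g_1)(x)/\eta_p(g_0)$, which is at most $CV(x)$. Then
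$$c_0-\Theta(\varphi)=-\Theta(\varphi)\,\frac{(\eta^N_p-\eta_p)(g_0)}{\eta^N_p(g_0)}. \tag{21}$$
On $\mathcal R_p$ we have $1/\eta^N_p(g_0)\le\Gamma$. Proposition 4 and the Cauchy-Schwarz inequality thus give
$$\big\|\mathbb I_{\mathcal E'}\big(\Theta^N_{p,n}(x,\varphi)-\Theta(\varphi)\big)\big\|_r\le CN^{-1/2}. \tag{22}$$

Take $\varphi=1$, so that $\Theta(1)=h_{p,n}(x)$. For $N\ge CV(x)$, capping does not increase the error, and the capped error is at most $N$. The event $\mathcal E'^c$ therefore contributes at most $N\cdot CN^{-3/2}$ to the norm.

For the kernel, apply (9) and (22) with $\varphi=\mathbb I_A$ and $\varphi=1$. The denominator satisfies $\Theta(1)\ge h(x)^2/(CV(x))$, by (8) with $\xi=\delta_x$. Outside the two good events the error is at most one.

This proves (7). The remaining bounds follow from Proposition 1. ∎

### A.4 Proof of Theorem 1

**(ii) implies (i).** Take $\mu=\delta_z$, $N=1$, $p=0$ and $n=1$. Then $h^N_{0,1}(x)=q(x,\zeta)/q(z,\zeta)$ with $\zeta\sim M(z,\cdot)$. So (2) gives $\kappa\le\|h_\star\|+2C$.

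**(i) implies (ii).** No moment beyond the $r$-th is available here, so the interpolation in Proposition 5 must be replaced by a direct contraction.

*Step 1: the eigen-triple.* For $\varphi\ge0$, the Cauchy-Schwarz inequality gives
$$Q(\varphi)(x)\le\kappa\,G(z)\,M(\varphi^2)(z)^{1/2}\qquad\text{for all }x,z. \tag{23}$$
Taking $\varphi=1$ shows that $\inf G>0$. Fix $z_0$ and put $\pi:=M(z_0,\cdot)$. By (i), $Q$ is Hilbert-Schmidt on $L^2(\pi)$. By (23), it maps $L^2(\pi)$ continuously into the bounded functions. So (4) gives (E) with $V\equiv1$ and $\varrho_n=C\rho^n$.

Normalize $\lambda_\star=1$. Taking $\varphi=h$ in (23) gives $h(x)^2\le\kappa^2\|G\|\|h\|\,h(z)$, so $\inf h>0$. It follows that $1/C\le Q^k1\le C$ for all $k$.

With $\underline h:=\inf h/(2\|H\|)$, every configuration is regular. Proposition 4 then gives
$$\|(\eta^N_p-\eta_p)(\varphi)\|_r\le C\|\varphi\|N^{-1/2} \tag{24}$$
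for all $p$. The constant does not depend on $\mu$, since $V\equiv1$ and $\underline h$ does not depend on $\mu$. Small values of $N$ are absorbed into $C$.

*Step 2: one step.* By convexity of $u\mapsto u^{1-r}$, for every empirical measure $\xi$ and every $x$,
$$\Phi(\xi)\Big[\Big(\frac{q(x,\cdot)}{\xi q}\Big)^r\Big]\le\frac1{\xi(G)}\int\xi(dz)\int\frac{q(x,y)^r}{q(z,y)^{r-1}}\,\nu(dy)\le\kappa^r. \tag{25}$$
Minkowski's inequality then gives
$$\|R_\xi f\|_{L^r(\Phi(\xi))}\le\kappa\,\xi(|f|). \tag{26}$$

Condition on $\mathcal F_p$, shift time by $p$, and use the notation of Section A.3, with $f_1$ as in Lemma 1 and $0\le\varphi\le1$. Put $u_0:=1$ and $u_k:=\eta^N_k(|f_k-c_k|)$ for $k\geq1$. By (25) and (26), $\|e_{k+1}\|_{L^r(\Phi(\eta^N_k))}\le Cu_k$. From (16) and (13) we obtain
$$\|c_{k+1}-c_k\|_r\le CN^{-1/2}\|u_k\|_r,\qquad\|u_{k+1}\|_r\le C\|u_k\|_r. \tag{27}$$

*Step 3: contraction.* We claim that there are $l$ and $N_0$ such that
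$$\mathbb E[u^r_{k+l}\mid\mathcal F_k]\le2^{-r}u_k^r\qquad\text{for }N\ge N_0,\ 1\le k\le m-l. \tag{28}$$
This is trivial if $u_k=0$. Otherwise replace $f_k$ by $(f_k-c_k)/u_k$. All later $f_i$ and $c_i$ undergo the same affine map. Restart the clock and the products $Z$ at time $k$. We then have $\gamma_0(|f_0|)=1$, and must show that $\|u_l\|_r\le1/2$. Below, $C$ does not depend on $l$, while $C_l$ may.

Let $\tilde f_i$ follow the same recursion as $f_i$, starting from $|f_0|$. Then $|f_i|\le\tilde f_i$, and
$$u_l\le C\,\gamma_l(\tilde f_l)/Z_l,\qquad u_l\le C\,\omega(f_l,\gamma_l)(1)/Z_l^2. \tag{29}$$
By (6),
$$Y:=\gamma_l(\tilde f_l)-\gamma_0(|f_0|Q^l1)=\sum_{i=1}^l(\gamma_i-\bar\gamma_i)(\tilde f_iQ^{l-i}1).$$
We have $(\inf G)^i\le Z_i\le\|G\|^i$, and (26) gives $\|\eta^N_i(\tilde f_i)\|_r\le\kappa^i$. Hence (12), (13) and (26) yield
$$\|Y\|_r+\|Z_l-z_l\|_r\le C_lN^{-1/2}.$$

Let $\mathcal A:=\{|Y|\le1,\ Z_l\ge z_l/2\}$, so that $\mathbb P(\mathcal A^c)^{1/r}\le C_lN^{-1/2}$. The first bound in (29) gives $u_l\le C_l(1+|Y|)$, and so $\|u_l\mathbb I_{\mathcal A^c}\|_r\le C_lN^{-1/2}$. It also gives $u_l\le C$ on $\mathcal A$.

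The second bound in (29), Lemma 2 and Proposition 2 give
$$\mathbb E[u_l;\mathcal A]\le C\,\omega(f_0,\gamma_0)D^l(1)\le C/l,$$
because $\omega(f_0,\gamma_0)(1)\le1$. Altogether,
$$\|u_l\|_r\le Cl^{-1/r}+C_lN^{-1/2}.$$
Choosing first $l$ and then $N_0$ proves (28).

*Step 4: conclusion.* For $N\ge N_0$, (27) and (28) give $\sum_k\|u_k\|_r\le C$. Hence $\|c_m-c_0\|_r\le CN^{-1/2}$, uniformly in $m$, $x$, $\varphi$ and $\eta_p^N$. For $N<N_0$ the same bound holds with a larger $C$, because $0\le c_m\le\max_jf_1(\zeta^j_1)$ and (25) gives $\|c_m\|_r\le N_0^{1/r}\kappa$.

Together with (21) and (24), this proves (22) without the indicator, uniformly in $x$ and $\mu$. Inequality (9) and Proposition 1 now give both conclusions. ∎

### A.5 Proof of Theorem 3

Fix $r\in(2,s)$ and keep the notation from the proof of Theorem 2, with $\varphi=1$. Since $\varrho_k>0$ for all $k$, both $p$ and $m$ tend to infinity. Inequality (20) also holds for $\xi=\eta$. Hence $Q(x,\cdot)\ll\eta Q=\eta$, and the densities $w_k$ exist.

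For fixed $k\in\mathbb Z$ put
$$\Phi_k:=\Phi(\eta^N_{p+k-1}),\qquad\Delta_k:=\sqrt N(\eta^N_{p+k}-\Phi_k).$$
Limits below are in probability unless stated otherwise. By Propositions 1 and 4,
$$\eta^N_{p+k}(\psi_N)\to\eta(\psi),\qquad\Phi_k(\psi_N)\to\eta(\psi) \tag{30}$$
whenever deterministic functions $\psi_N$ converge pointwise to $\psi$ under a tame bound. In particular $\eta^N_{p+k}(G)\to1$. Also $c_m\to h(x)$ and $c_k\to h(x)$ for fixed $k\geq0$. Thus the cap is inactive with probability tending to one.

*Reduction to finitely many terms.* Apply Lemma 4(b) to $g_0$, on the window of length $p\wedge L$ ending at $p$. With (21) and Propositions 1 and 5, this gives
$$\sqrt N(c_m-h(x))=\sum_{k=1}^{\ell}\sqrt N(c_k-c_{k-1})-\frac{h_{p,n}(x)}{\eta^N_p(g_0)}\sum_{i=0}^{p\wedge L}\sqrt N\,T_i+o_P(1).$$
On an event whose probability tends to one, the terms of the two sums have $L_r$ norms at most $Ck^{-2}$ and $C(1+i)^{-2}$. It is therefore enough to find the joint limit of finitely many terms. For fixed $k$ and $i$, (16) and (30) give
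$$\sqrt N(c_k-c_{k-1})=(1+o_P(1))\,\Delta_k(e_kg_k),\qquad\sqrt N\,T_i=\Delta_{-i}(h-Q^i1)+o_P(1).$$

*Conditional variances.* By (30), the conditional variance of $\Delta_{-i}(h-Q^i1)$ tends to $\eta[(h-Q^i1)^2]$.

For the other terms we need the following observation. Let $\xi_N$ be random finite measures and $\xi$ a fixed finite measure. If $\xi_N(A)\to\xi(A)$ for every $A$, then $\|\xi_NQ-\xi Q\|\to0$. Indeed, $L^1(\nu)$ is separable, so there is a countable partition $(A_i)$ on each cell of which $z\mapsto Q(z,\cdot)$ varies by at most $\varepsilon$. Then
$$\|\xi_NQ-\xi Q\|\le\varepsilon(\xi_N(1)+\xi(1))+\|G\|\sum_i|\xi_N(A_i)-\xi(A_i)|.$$
The sum tends to zero, as is seen by splitting off finitely many cells and treating the rest as one set.

This observation and (30) give $\|\Phi_k-\eta\|\to0$. It also gives $\|f_k\Phi_k-Q^k(x,\cdot)\|\to0$ for $k\geq1$, by induction. For $k=1$, we have $f_1\Phi_1=Q(x,\cdot)/\eta^N_p(G)$ on $\mathcal E$. Suppose the claim holds for $k$. By (17), $\Phi_k(f_k^2)$ is tight, so the conditional Chebyshev inequality gives $\eta^N_{p+k}(f_k\mathbb I_A)\to Q^k(x,A)$. The claim for $k+1$ follows from
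$$f_{k+1}\Phi_{k+1}=(f_k\eta^N_{p+k})Q\,/\,\eta^N_{p+k}(G).$$

For each $u<\infty$ we now have
$$\Phi_k\big(|f_k-w_k|\,\mathbb I[w_k\le u]\big)\le\|f_k\Phi_k-w_k\eta\|+u\|\Phi_k-\eta\|\to0.$$
Since $c_{k-1}\to h(x)$ and $g_k\to h$ pointwise, it follows that
$$\Phi_k\big[(e_kg_k)^2\wedge u\big]\to\eta\big[\big((w_k-h(x))^2h^2\big)\wedge u\big].$$
By (19), $\Phi_k(|e_kg_k|^r)$ is tight, so the truncation can be removed. As $\Phi_k(e_kg_k)=0$, the conditional variance of $\Delta_k(e_kg_k)$ tends to the finite limit $\eta[(w_k-h(x))^2h^2]$.

*Conclusion.* Given the preceding generation, each term is a normalized sum of independent, identically distributed variables, with convergent variance and tight $r$-th moment. By Lyapunov's theorem, its conditional characteristic function converges in probability to a deterministic Gaussian one. Conditioning successively shows that any finite family of terms converges in law to independent Gaussians.

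The summable bounds above show that $\sigma^2(x)<\infty$, and give the limit in law of the whole sum. Theorem 2 with $r>2$ provides uniform integrability, and hence convergence of the second moment. ∎
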